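# The Least Duality Gap of Mixed Type Higher-Order Symmetric Programs Over Cones with Strongly Convex-Concave Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mixed type higher-order symmetric dual pair of Verma, Mathur and Gulati is posed over arbitrary cones, but its Wolfe part keeps two nonnegativity restrictions. We determine their cost for smooth strongly convex-concave kernels with Hessian bounds $\mu$ and $\kappa\mu$. The higher-order terms may be built in any way from the kernel near the current point, provided that the programs bound the saddle value for every kernel of this class. One first-order choice, in general nonsmooth, is then best for every kernel. Its gap vanishes exactly when the saddle point obeys the sign restrictions. Its worst relative error on each side is $(\kappa-1)c^2$, where $c$ is the largest distance from a unit vector of the cone to the orthant. The published strong duality theorem fails for every primal Wolfe cone not contained in the orthant. When the derivatives of order $k+1\ge3$ are also bounded, we find the leading term of the least worst-case gap for small sign violations, and show that terms of order $k$ are needed to reach it.**

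***Index Terms*—Higher-order symmetric duality, duality gap, lower bounds, cone constraints.**

## I. INTRODUCTION

Dantzig, Eisenberg and Cottle [1] formulated symmetric dual nonlinear programs over orthants. Bazaraa and Goode [2] passed to convex cones and also treated strongly convex-concave kernels. Higher-order duals go back to Mangasarian [3], and symmetric versions were studied by Chen [4] and by Gulati and Gupta [5]. Verma, Mathur and Gulati [6] joined a Mond-Weir block and a Wolfe block in one higher-order pair over cones. Nondifferentiable mixed and unified pairs followed in [7] and [8].

The Wolfe block of [6] has an unusual feature. Its cones are arbitrary, yet the variables $y^2$ and $u^2$, at which the kernel is differentiated, must be nonnegative. The proof of strong duality [6, Theorem 4.2] uses the first restriction, but never verifies the second at the proposed dual solution. Since the higher-order terms can be chosen freely, one may hope that a good choice restores the equality of the optimal values.

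We determine how far any local choice can go on strongly convex-concave kernels, if it must always give correct bounds. Theorem 4.2 identifies the least gap for each kernel, and Theorem 4.3 decides when it is zero. Theorem 4.4 gives its exact worst case for every pair of cones. Theorem 4.5 measures what higher order gains when a higher derivative is bounded. The works above give sufficient conditions for a zero gap. We know of no earlier lower bound over all higher-order terms for this pair.

Several tools are borrowed. The function $\Phi$ below comes from the usual quadratic model of a strongly concave function [9], and is a form of Fukushima's regularized gap function [10]. Comparing functions that look alike locally is the method of Nemirovsky and Yudin [11]. Lemma 2.2 uses the standard logarithmic cutoff, and reflects the known fact that pure second derivatives do not bound mixed ones [12]. Section V uses an example of Goldberg and Shaked-Monderer [13] and gives a copositive counterpart of an inequality of Zhang [14].

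## II. PREREQUISITES

We write $|\cdot|$ for the Euclidean norm, $\Pi_C$ for the projection onto a closed convex cone $C$, and $C^*=\{z:z^Tw\le0\text{ for all }w\in C\}$ for its polar. Recall that $z-\Pi_Cz$ lies in $C^*$ and is orthogonal to $\Pi_Cz$.

As in [6], $C_2\subset R^n$ and $C_4\subset R^m$ are closed convex cones with nonempty interiors. We take $n,m\ge1$. The sign restrictions are given by closed convex cones $E_2\subset R^n$ and $E_4\subset R^m$. In [6] these are the nonnegative orthants.

**Definition 2.1** Let $(C,E)$ be one of the pairs $(C_i,E_i)$, $i=2,4$. Put $w^+=\Pi_Ew$, $w^-=w^+-w$ and

$$c=c_i=\max\{|w^-|:w\in C,\ |w|=1\}.$$

Thus $c=0$ exactly when $C\subset E$. Fix a maximizer $e$. Put $\nu=e^-/c$ if $c>0$, and $\nu=0$ otherwise. Then

$$|\nu|\le1,\qquad \nu^Te=-c,\qquad \nu^Ty\ge0\quad(y\in E).\tag{2.1}$$

**Definition 2.2** Fix $\mu>0$ and $\kappa>1$. The class $\mathcal F$ consists of the $C^\infty$ kernels $f:R^n\times R^m\to R$ for which all eigenvalues of $\nabla_{xx}f$ and $-\nabla_{yy}f$ lie in the open interval $(\mu,\kappa\mu)$ at every point. No bound is placed on $\nabla_{xy}f$.

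Each $f\in\mathcal F$ has a unique saddle point $(\bar x,\bar y)$ on $C_2\times C_4$ [15, Section 37]. Put

$$\sigma(f)=f(\bar x,\bar y),\qquad \Delta_2=f(0,\bar y)-\sigma(f)\ge0,\qquad \Delta_4=\sigma(f)-f(\bar x,0)\ge0.$$

Errors will be measured relative to $\Delta_2$ and $\Delta_4$. The model

$$q_{x,y}(w)=f(x,y)+\nabla_yf(x,y)^T(w-y)-\tfrac\mu2|w-y|^2$$

satisfies, by Taylor's theorem,

$$0\le q_{x,y}(w)-f(x,w)\le\tfrac12(\kappa-1)\mu|w-y|^2.\tag{2.2}$$

Its maximizer over $C_4$ is $W(x,y)=\Pi_{C_4}(y+\nabla_yf(x,y)/\mu)$.

**Lemma 2.1** (Schaefer [16]). Let $T:R^m\to R^m$ be continuous. If the set of all solutions of $y=\tau T(y)$ with $0<\tau\le1$ is bounded, then $T$ has a fixed point.

**Lemma 2.2** Let $f,Q\in\mathcal F$ have the same value and gradient at $z_0$, and let $\varepsilon>0$. Then some $\tilde f\in\mathcal F$ equals $f$ near $z_0$ and satisfies $|\tilde f-Q|\le\varepsilon$ everywhere.

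*Proof:* Take $z_0=0$ and put $S=f-Q$. On the closed unit ball, $|S(z)|\le K|z|^2$ and $|\nabla S(z)|\le K|z|$ for some $K$. On this ball $f$ and $Q$ satisfy Definition 2.2 with a uniform positive margin.

Choose a smooth $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $N\ge1$ put $\chi_N(z)=\chi(N^{-1}\log|z|)$, with $\chi_N(0)=1$. Then

$$\nabla\chi_N=O(N^{-1}|z|^{-1}),\qquad \nabla^2\chi_N=O(N^{-1}|z|^{-2}).$$

The function $\tilde f=Q+\chi_NS$ equals $f$ near $0$ and equals $Q$ for $|z|\ge e^{-N}$. Uniformly in $z$,

$$\nabla^2\tilde f=\chi_N\nabla^2f+(1-\chi_N)\nabla^2Q+O(1/N),\qquad |\tilde f-Q|\le Ke^{-2N}.$$

Any sufficiently large $N$ gives the result. ∎

## III. THE SIGN-RESTRICTED HIGHER-ORDER PAIR

Given higher-order terms $h(x,y,p)$ and $g(u,v,r)$, put

$$G=\nabla_yf(x,y)+\nabla_ph(x,y,p),\qquad G'=\nabla_xf(u,v)+\nabla_rg(u,v,r).$$

With the block index omitted, the Wolfe block of [6] is the following pair.

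**Primal Problem (WP):**

Minimize $L=f(x,y)+h-p^T\nabla_ph-y^TG$

subject to

$$G\in C_4^*,\qquad x\in C_2,\qquad y\in E_4,\tag{3.1}$$
$$p^TG\ge0.\tag{3.2}$$

**Dual Problem (WD):**

Maximize $M=f(u,v)+g-r^T\nabla_rg-u^TG'$

subject to

$$-G'\in C_2^*,\qquad v\in C_4,\qquad u\in E_2,\tag{3.3}$$
$$r^TG'\le0.\tag{3.4}$$

In [6] the dual is printed as a minimization and without the minus sign in (3.3). We follow the orientation used in the self duality argument of that paper. Let $\alpha(f)$ be the infimum of (WP) and $\beta(f)$ the supremum of (WD), with the usual infinite values for infeasible programs. The substitution $f^\dagger(y,x)=-f(x,y)$ interchanges the two programs, so most proofs need only treat one side.

The Mond-Weir block has its own variables and kernel, and cones $C_1,C_3$ in place of $C_2,C_4$. It has no sign restrictions, and the last terms of $L$ and $M$ are replaced by the constraints $y^TG\ge0$ and $u^TG'\le0$. The mixed pair is the sum of the two independent blocks.

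**Definition 3.1** A *rule* on a class of kernels assigns to each kernel $f$ terms $h_f$ and $g_f$, differentiable in their last argument. It is *local* if $h_f(x,y,\cdot)$ and $g_f(x,y,\cdot)$ are the same for any two kernels that agree near $(x,y)$. It has *order $j$* if they are the same for any two kernels with equal derivatives of orders $0,\dots,j$ at $(x,y)$. A rule may depend on the cones and on the constants defining the class.

**Definition 3.2** A rule is *valid* on a class if $\beta(f)\le\sigma(f)\le\alpha(f)$ for every kernel in it.

Validity is weak duality with the saddle value in between. Some such requirement is needed, since $h=-f-p^T\nabla_yf$ and $g=-f-r^T\nabla_xf$ make both objectives identically zero.

Two rules will be used. The *quadratic rule* is

$$h=-\tfrac\mu2|p|^2,\qquad g=\tfrac\mu2|r|^2.$$

The *projected rule* replaces this $h$ by its tangent at $\pi=W(x,y)-y$:

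$$h=\tfrac\mu2|\pi|^2-\mu\pi^Tp.$$

Its term $g$ is defined symmetrically. The projected rule has order one. Unlike the terms in [6], it need not be differentiable in $(x,y)$. Our lower bounds cover smooth and nonsmooth terms alike.

Finally, put

$$\Phi(x,y)=\max_{w\in C_4}q_{x,y}(w),$$
$$\Psi(u,v)=\min_{w\in C_2}\{f(u,v)+\nabla_xf(u,v)^T(w-u)+\tfrac\mu2|w-u|^2\},$$
$$\alpha^*(f)=\inf_{C_2\times E_4}\Phi,\qquad \beta^*(f)=\sup_{E_2\times C_4}\Psi.$$

## IV. DUALITY GAP THEOREMS

**Theorem 4.1 (Weak Duality).**

The quadratic and projected rules are valid on $\mathcal F$. For the projected rule, $\alpha=\alpha^*$ and $\beta=\beta^*$.

*Proof:* For either rule, the function

$$\ell(p)=f(x,y)+p^T\nabla_yf(x,y)+h(x,y,p)$$

is concave, and $\ell(p)\ge f(x,y+p)$ by (2.2). Also $\nabla\ell=G$ and $L=\ell(p)-(y+p)^TG$. At a feasible point, therefore,

$$\sigma(f)\le f(x,\bar y)\le\ell(\bar y-y)\le\ell(p)+(\bar y-y-p)^TG=L+\bar y^TG\le L.\tag{4.1}$$

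For the projected rule, $G=\nabla_yf-\mu\pi$ for all $p$. The projection property gives $G\in C_4^*$ and $(y+\pi)^TG=0$. Hence

$$L=f+\tfrac\mu2|\pi|^2+\pi^TG=q_{x,y}(y+\pi)=\Phi(x,y).\tag{4.2}$$

Every $(x,y,0)$ with $x\in C_2$ and $y\in E_4$ is feasible, so $\alpha=\alpha^*$. ∎

Inequality (4.1) also applies to the Mond-Weir block, whose objective is $L+y^TG\ge L$. Under the quadratic rule, its saddle point with $p=r=0$ is feasible on both sides and gives the saddle value. That block thus has zero gap on $\mathcal F$. When rules are applied block by block, the least gap of the mixed pair is that of its Wolfe block.

**Theorem 4.2 (Least Gap).**

For every local rule that is valid on $\mathcal F$ and every $f\in\mathcal F$,

$$\alpha(f)\ge\alpha^*(f),\qquad \beta(f)\le\beta^*(f).$$

Thus the projected rule is optimal for all kernels simultaneously.

*Proof:* Let $(x,y,p)$ be feasible for (WP), with objective value $L$. Write $a=\nabla_xf(x,y)$ and $b=\nabla_yf(x,y)$. Take $w\in C_4\setminus\{y\}$ and $\lambda\in(\mu,\kappa\mu)$, and put $d=w-y$. Define

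$$Q(x+\xi,y+\zeta)=f(x,y)+a^T\xi+b^T\zeta+\frac\lambda2(|\xi|^2-|\zeta|^2)-\frac{(a^T\xi)(d^T\zeta)}{|d|^2}.$$

Then $Q\in\mathcal F$, and $Q$ has the same value and gradient as $f$ at $(x,y)$. At $\zeta=d$ the last term cancels $a^T\xi$. Hence, for all $x'$,

$$Q(x',w)\ge f(x,y)+b^Td-\tfrac\lambda2|d|^2.$$

Let $\tilde f$ be given by Lemma 2.2. By locality, $(x,y,p)$ is feasible for the primal problem of $\tilde f$, with the same value $L$. Validity gives

$$L\ge\sigma(\tilde f)\ge\min_{x'\in C_2}\tilde f(x',w)\ge f(x,y)+b^Td-\tfrac\lambda2|d|^2-\varepsilon.$$

Letting $\varepsilon\downarrow0$ and $\lambda\downarrow\mu$ yields $L\ge q_{x,y}(w)$. Since $C_4\setminus\{y\}$ is dense in $C_4$, we obtain $L\ge\Phi(x,y)\ge\alpha^*(f)$. ∎

**Theorem 4.3 (Strong Duality).**

Let $f\in\mathcal F$. Then $\alpha^*(f)=\beta^*(f)$ if and only if $\bar x\in E_2$ and $\bar y\in E_4$.

*Proof:* It suffices to show that $\alpha^*=\sigma$ exactly when $\bar y\in E_4$. We have $\nabla_yf(\bar x,\bar y)^T(w-\bar y)\le0$ for $w\in C_4$, so $\Phi(\bar x,\bar y)=\sigma$. This proves sufficiency.

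Now suppose that $\delta=|\bar y^-|>0$. By compactness, the eigenvalues of $-\nabla_{yy}f-\mu I$ are at least some $\eta>0$ on the set where $|x-\bar x|\le1$ and $|y-\bar y|\le\delta$.

Let $x\in C_2$ and $y\in E_4$. Write $y=\bar y+\rho\omega$ with $|\omega|=1$, so that $\rho\ge\delta$. Taylor's formula gives

$$\Phi(x,y)\ge q_{x,y}(\bar y)=f(x,\bar y)+\int_0^\rho s\,\omega^T[-\nabla_{yy}f(x,\bar y+s\omega)-\mu I]\,\omega\,ds.$$

The first term is at least $\sigma+\frac\mu2|x-\bar x|^2$. The integral is nonnegative, and is at least $\eta\delta^2/2$ when $|x-\bar x|\le1$. Hence $\alpha^*\ge\sigma+\frac12\min\{\mu,\eta\delta^2\}>\sigma$. ∎

Consequently, a local rule that closes the gap for even one kernel whose saddle point violates the sign restrictions must give a false bound for some kernel in $\mathcal F$.

**Theorem 4.4 (Exact Worst Case).**

(I) Every $f\in\mathcal F$ satisfies

$$\alpha^*-\sigma\le(\kappa-1)c_4^2\Delta_4,\qquad \sigma-\beta^*\le(\kappa-1)c_2^2\Delta_2.\tag{4.3}$$

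(II) The values of the quadratic rule also satisfy (4.3) if $w^+\in C_i$ for all $w\in C_i$, $i=2,4$. They do so for all cones if (3.2) and (3.4) are deleted.

(III) For each $\kappa'\in(1,\kappa)$ there is a quadratic kernel $f\in\mathcal F$, with $\Delta_2,\Delta_4>0$, on which every local rule valid on $\mathcal F$ has

$$\alpha-\sigma\ge(\kappa'-1)c_4^2\Delta_4,\qquad \sigma-\beta\ge(\kappa'-1)c_2^2\Delta_2.$$

If $(C_2,E_2)=(C_4,E_4)$, this kernel can be taken skew symmetric.

*Proof:* (I) Fix $x=\bar x$, and subtract a constant from $f$ so that $f(\bar x,0)=0$. Write $F=f(\bar x,\cdot)$, $q_y=q_{\bar x,y}$, $W(y)=W(\bar x,y)$ and $c=c_4$. Then $\max_{C_4}F=\sigma=\Delta_4$. Put

$$t=\frac1{1+(\kappa-1)c^2},\qquad T(y)=t\,W(y)^+.$$

We shall evaluate $\Phi$ at a fixed point of the continuous map $T$.

Suppose that $y=\tau T(y)$ with $0<\tau\le1$. Put $s=\tau t$ and $w=W(y)\in C_4$. Then $y=sw^+$, and so

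$$|sw-y|=s|w^-|\le sc|w|.$$

Since $q_y$ is quadratic with Hessian $-\mu I$,

$$q_y(sw)=sq_y(w)+(1-s)q_y(0)+\tfrac\mu2s(1-s)|w|^2.$$

Also $q_y(0)\ge F(0)=0$. Applying (2.2) at $sw$, we get

$$F(sw)\ge sq_y(w)+\tfrac\mu2s\,[1-s-(\kappa-1)c^2s]\,|w|^2\ge sq_y(w),\tag{4.4}$$

because the bracket equals $1-\tau$.

The point $w$ maximizes $q_y$ over $C_4$, which contains $0$. Strong concavity gives $q_y(w)\ge q_y(0)+\frac\mu2|w|^2$. Together with (4.4) and the concavity of $F$, this yields

$$\tfrac\mu2|w|^2\le q_y(w)\le F(sw)/s\le|\nabla F(0)|\,|w|.$$

Thus $|y|\le|w|\le2|\nabla F(0)|/\mu$. By Lemma 2.1, $T$ has a fixed point $y=tw^+\in E_4$. At this point (4.4) holds with $s=t$, and $tw\in C_4$. Therefore

$$\alpha^*\le\Phi(\bar x,y)=q_y(w)\le\Delta_4/t=\sigma+(\kappa-1)c^2\Delta_4.$$

(II) At the same fixed point take $p=w-y$. Under the quadratic rule, $G$ and $L$ are then the same as in (4.2). Thus (3.1) holds and $L=\Phi(\bar x,y)$. Since $w^TG=0$, we have $p^TG=-t(w^+)^TG$. This is nonnegative when $w^+\in C_4$, which gives (3.2).

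(III) Choose $\lambda>\mu$ with $\kappa'\lambda<\kappa\mu$. With $e,\nu,c$ belonging to $(C_4,E_4)$, put

$$A=\lambda[I+(\kappa'-1)\nu\nu^T],\qquad \phi_4(w)=\tfrac12(w-e)^TA(w-e),\qquad \rho=1+(\kappa'-1)c^2.$$

Consider any kernel in $\mathcal F$ of the form $f(x,y)=\psi(x)-\phi_4(y)$. It has $\bar y=e$ and $\Delta_4=\frac12e^TAe=\lambda\rho/2$. Moreover,

$$q_{x,y}(w)=f(x,w)+\tfrac12(w-y)^T(A-\mu I)(w-y).$$

Let $x\in C_2$ and $y\in E_4$, and take $w=\rho e\in C_4$. The first term is at least $\sigma-(\rho-1)^2\Delta_4$. By (2.1), $\nu^T(y-w)\ge\rho c$. The second term is therefore at least

$$\tfrac\lambda2(\kappa'-1)\rho^2c^2=\rho(\rho-1)\Delta_4.$$

Adding the two estimates gives

$$\alpha^*-\sigma\ge(\rho-1)\Delta_4=(\kappa'-1)c_4^2\Delta_4.\tag{4.5}$$

Construct $\phi_2$ in the same way from $(C_2,E_2)$, and take $f=\phi_2(x)-\phi_4(y)$. Then (4.5), its symmetric counterpart and Theorem 4.2 give both inequalities. If the two pairs of cones coincide, take $\phi_2=\phi_4$. ∎

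Theorem 4.2 shows that higher derivatives are of no use on $\mathcal F$. They become useful once a higher derivative is bounded. Fix $k\ge2$ and $H>0$. Let $\mathcal F_k$ consist of those $f\in\mathcal F$ for which the multilinear forms $D_x^{k+1}f$ and $D_y^{k+1}f$ have norm at most $H$ everywhere. For a rule on $\mathcal F_k$, put

$$\Gamma(\delta)=\sup\{\alpha(f)-\beta(f):f\in\mathcal F_k,\ |\bar x^-|\le\delta,\ |\bar y^-|\le\delta\}.$$

**Theorem 4.5 (Gain from Higher Order).**

Suppose that $c_2,c_4>0$. Among rules valid on $\mathcal F_k$, the following hold as $\delta\downarrow0$.

(I) Every local rule has $\Gamma(\delta)\ge(4-o(1))H\delta^{k+1}/(k+1)!$.

(II) Some rule of order $k$ has $\Gamma(\delta)\le(4+o(1))H\delta^{k+1}/(k+1)!$.

(III) Every rule of order $j$, where $1\le j<k$, has $\liminf\Gamma(\delta)/\delta^{j+1}>0$.

*Proof:* Put $\lambda=(\kappa+1)\mu/2$. With $e,\nu$ belonging to $(C_4,E_4)$, put $y_\delta=(\delta/c_4)e\in C_4$. Then $|y_\delta^-|=-\nu^Ty_\delta=\delta$.

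(I) Let $\chi:R\to[0,1]$ be smooth and compactly supported, with $\chi(0)=1$. By Leibniz's rule, the derivative of order $k+1$ of

$$s^{k+1}\chi(N^{-1}\log s)/(k+1)!\qquad(s>0)$$

has absolute value at most $1+O(1/N)$. Hence, given $\varepsilon>0$, there is a smooth $\theta$ on $R$, with compact support in $(0,\infty)$, such that

$$|\theta^{(k+1)}|\le H,\qquad \theta(1)\ge(1-\varepsilon)H/(k+1)!.$$

Define

$$S(w)=\delta^{k+1}\theta(-\nu^Tw/\delta),\qquad \phi_\pm(w)=\tfrac\lambda2|w-y_\delta|^2-\nabla S(y_\delta)^Tw\pm S(w).$$

By (2.1), $S$ vanishes near $E_4$. The point $y_\delta$ is stationary for $\phi_+$, and

$$\phi_-(y_\delta)=\phi_+(y_\delta)-2\theta(1)\delta^{k+1}.$$

Construct $\psi_\pm$ likewise from $(C_2,E_2)$. Since $\nabla^2S=O(\delta^{k-1})$, all four kernels $\psi_\pm(x)-\phi_\pm(y)$ lie in $\mathcal F_k$ for small $\delta$.

The kernel $f=\psi_+-\phi_+$ has $\bar y=y_\delta$ and $|\bar x^-|=|\bar y^-|=\delta$. By locality, it has the same primal problem as $\tilde f=\psi_+-\phi_-$. Therefore

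$$\alpha(f)\ge\sigma(\tilde f)\ge\sigma(f)+2\theta(1)\delta^{k+1}.$$

Comparison with $\psi_--\phi_+$ gives $\beta(f)\le\sigma(f)-2\theta(1)\delta^{k+1}$. As $\varepsilon$ is arbitrary, (I) follows.

(II) Let $P$ be the Taylor polynomial of degree $k$ of $f(x,\cdot)$ at $y$. Let $V(x,y)$ be the infimum, over $w\in R^m$ and $\xi\in C_4^*$, of

$$P(w)-\xi^Tw+\frac{H|w-y|^{k+1}}{(k+1)!}+\frac1{2\mu}\left(|\nabla P(w)-\xi|+\frac{H|w-y|^k}{k!}\right)^2.$$

For $v\in C_4$, strong concavity gives

$$f(x,v)\le f(x,v)-\xi^Tv\le f(x,w)-\xi^Tw+\frac1{2\mu}|\nabla_yf(x,w)-\xi|^2.$$

The Taylor remainder bounds now show that $V(x,y)\ge\max_{C_4}f(x,\cdot)$, which is at least $\sigma(f)$ for $x\in C_2$.

Take $h=V-f-p^T\nabla_yf$, and define $g$ symmetrically. Then $G=0$ and $L=V$, so this is a valid rule of order $k$. At $(x,y)=(\bar x,\bar y^+)$ choose $w=\bar y$ and $\xi=\nabla_yf(\bar x,\bar y)$. Then $\xi\in C_4^*$ and $\xi^Tw=0$. If $|\bar y^-|\le\delta$, the remainder bounds give

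$$\alpha-\sigma\le\frac{2H\delta^{k+1}}{(k+1)!}+\frac{2H^2\delta^{2k}}{\mu(k!)^2}.$$

The same bound holds for $\sigma-\beta$. Since $2k>k+1$, (II) follows.

(III) Put $\theta(s)=\varepsilon\,(s/\sqrt{1+s^2})^{j+1}$. Fix $\varepsilon>0$ so small that $|\theta''|<(\kappa-1)\mu/2$ and $|\theta^{(k+1)}|\le H$. The kernel

$$f(x,y)=\tfrac\lambda2|x|^2-\tfrac\lambda2|y-y_\delta|^2$$

has saddle point $(0,y_\delta)$ and saddle value $0$. Let $(x,y,p)$ be feasible for its primal problem, and put

$$\tilde f(x',y')=f(x',y')+\theta(\nu^T(y-y')).$$

This kernel lies in $\mathcal F_k$ and has the same derivatives as $f$ at $(x,y)$ up to order $j$. Since $\theta$ increases on $[0,\infty)$, validity and (2.1) give

$$L\ge\sigma(\tilde f)\ge\tilde f(0,y_\delta)=\theta(\nu^Ty+\delta)\ge\theta(\delta).$$

As $\beta(f)\le0$, we obtain $\Gamma(\delta)\ge\theta(\delta)\sim\varepsilon\delta^{j+1}$. ∎

## V. SPECIAL CASES

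Except in (b), $E_2$ and $E_4$ are orthants, as in [6].

**(a) Failure of [6, Theorem 4.2].** Let $C_2\not\subset R^n_+$ and $C_1=C_3=C_4=R_+$. Use the quadratic rule in both blocks. With $\lambda$ and $\phi_2$ from Theorem 4.4(III), take

$$f_1(x,y)=\tfrac\lambda2(x^2-y^2)-y,\qquad f_2(x,y)=\phi_2(x)-\tfrac\lambda2y^2-y.$$

The saddle points are $(0,0)$ and $(e,0)$, where $e$ minimizes $\phi_2$. With $\bar p^1=\bar p^2=0$ they form a feasible primal point, which is optimal by (4.1).

All four hypotheses of the cited theorem hold there. Both Hessians $\nabla_{pp}h$ equal $-\mu$, and $G=-1\ne0$ in both blocks. The implications in its hypothesis (iii) hold because $\bar p^1=\bar p^2=0$. Every term in its hypothesis (iv) is zero.

The theorem concludes, without any invexity assumption, that this point with $r=0$ is dual feasible. It is not, since $e\notin R^n_+$. No other dual point reaches the primal value either: by the counterpart of (4.5), the gap is at least $(\kappa'-1)c_2^2\Delta_2>0$.

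**(b) The extreme cases.** If $C_i\subset E_i$ for $i=2,4$, then (4.3) gives a zero gap, as in the strongly convex-concave theory of [2]. If $E_i=\{0\}$, then $c_i=1$ and (4.3) is the familiar condition number estimate from a single gradient, cf. [9]. Theorem 4.4 gives the exact constant in every intermediate case.

**(c) Second-order cones.** Let $C=\{(w_0,w'):w_0\ge|w'|\}$, in dimension at least two. For $w\in C$ we have $w^+\in C$ and $|w^-|^2\le|w'|^2\le|w|^2/2$, with equality at $(1,-1,0,\dots,0)$. The exact constant is therefore $(\kappa-1)/2$, and the smooth quadratic rule achieves it.

**(d) Matrix cones.** Identify the symmetric matrices of order $d$ with $R^{d(d+1)/2}$ by multiplying the off-diagonal entries by $\sqrt2$. Then $|\cdot|$ is the Frobenius norm, and $X^\pm$ are the entrywise parts of $X$. A matrix $X$ is *copositive* if $z^TXz\ge0$ for all $z\ge0$.

Zhang [14] bounded the ratio of the negative to the positive square energy of a graph on $d$ vertices by $2d^{1/4}$. That result concerns the semidefinite cone. The same order holds for the larger copositive cone.

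**Proposition 5.1** Every copositive $X$ of order $d$ satisfies $|X^-|^2\le2\sqrt2\,d^{1/4}|X^+|^2$. For every closed convex cone between the positive semidefinite and copositive cones, the exact constant in (4.3) is

$$(\kappa-1)\bigl(1-\Theta(d^{-1/4})\bigr)\qquad(d\to\infty).$$

*Proof:* We may assume that $A=X^-$ has $|A|=1$. Put $s=|X^+|$. Testing copositivity on a Perron vector of $A$ shows that the spectral norm of $A$ is at most $s$.

Write $\|Z\|_4=(\operatorname{tr}Z^4)^{1/4}$. Testing on the columns of a symmetric nonnegative $Z$ gives

$$\operatorname{tr}(Z^2A)\le\operatorname{tr}(Z^2X^+)\le s\|Z\|_4^2.$$

Take $Z=U+tUA$, where $U\in\{I,A\}$ and $t=\|U\|_4/\|UA\|_4$. All powers of $A$ have nonnegative trace, so the left side is at least $2t\operatorname{tr}(U^2A^2)$. Also $\|Z\|_4\le2\|U\|_4$. Hence

$$\operatorname{tr}(U^2A^2)\le2s\|U\|_4\|UA\|_4.$$

For $U=A$ we have $\|A^2\|_4\le s\|A\|_4$, and so $\|A\|_4\le\sqrt2\,s$. The choice $U=I$ then gives $1\le2\sqrt2\,d^{1/4}s^2$. This proves the first assertion, and shows that $1-c^2\ge(1+2\sqrt2\,d^{1/4})^{-1}$.

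For each prime power $q$, [13, (5.1)] provides a positive semidefinite matrix and a nonnegative matrix of order $(q+1)(q^3+1)$ whose angle has cosine $-\sqrt{q^2+1}/(q+1)$. Take the largest power of two $q$ for which this order is at most $d$, and pad with zeros. Then $1-c^2\le2q/(q+1)^2=O(d^{-1/4})$. ∎

For large matrix cones, the whole orthant is thus asymptotically no better, in the worst case, than the single point $0$.

## VI. CONCLUSION

On the class $\mathcal F$, no valid local choice of higher-order terms removes the gap caused by the sign restrictions of [6]. The least worst-case relative error on each side is exactly $(\kappa-1)c^2$. A bound on the derivatives of order $k+1$ reduces the gap to order $\delta^{k+1}$ for small sign violations $\delta$, and terms of order $k$ are needed for this. The lower bounds apply to the twice differentiable terms of [6]. The matching terms are smooth in the cases of Theorem 4.4(II). We have not shown that they can be taken smooth for all cones, or in Theorems 4.2 and 4.5.
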